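# Second-Order Conditions with a Capacitary Curvature Term for Optimal Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic growth at strongly stationary points of Tikhonov regularized optimal control problems for the obstacle problem in dimension $d\le3$, with $H^2$-obstacles and arbitrary contact sets. The sufficient conditions of Christof and Wachsmuth impose compatibility conditions on the multipliers. We allow these to be violated by an amount that is generated by a non-negative measure. The violation enters through a curvature term and a Legendre-type condition on the Tikhonov parameter, both defined by linear Dirichlet problems. The resulting sufficient condition admits box constraints and contains the local conditions of Christof and Wachsmuth. It is also necessary for quadratic growth if there are no control constraints and the derivative of the state cost at the stationary state is non-positive. This equivalence requires no regularity of the free boundary and no non-degeneracy of the obstacle. For derivatives of either sign and with control constraints, we obtain no-gap conditions under additional domination and compactness assumptions. We also derive explicit criteria and determine exactly when quadratic growth holds in the three families of counterexamples of Christof and Wachsmuth.

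**Keywords:** obstacle problem, optimal control, no-gap second-order condition, quadratic growth, strong stationarity

**MSC:** 35J86, 49J40, 49K21

## 1 Introduction

We ask when a stationary point of the problem

$$
\begin{aligned}
\text{Minimize}\quad & j(y)+\frac\alpha2\|u\|_{L^2}^2\qquad\text{w.r.t. }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
\text{s.t.}\quad & y\in K,\quad\langle-\Delta y-u,v-y\rangle\ge0\quad\forall v\in K,\\
\text{and}\quad & u\in U_{ad}:=\{v\in L^2(\Omega)\mid u_a\le v\le u_b\},
\end{aligned}\tag{P}
$$

with $K:=\{v\in H_0^1(\Omega)\mid v\ge\psi\}$, is a local minimizer with quadratic growth. The solution map $S:u\mapsto y$ is not differentiable, and the motion of the contact set contributes to the objective at second order. Hence it is not enough that the classical form

$$H(h):=j''(\bar y)S'(\bar u;h)^2+\alpha\|h\|_{L^2}^2$$

is positive in critical directions.

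Earlier sufficient conditions exclude harmful contributions of the contact set by assumptions on the multipliers $\bar p,\bar\eta$ of the strong stationarity system of [Mignot 1976]. See [Kunisch and Wachsmuth 2012] and, for global optimality, [Ali et al. 2020]. The strongest published local result that we know is Theorem 6.1(i) of [Christof and Wachsmuth 2019], cited below as [CW]. Write $\bar w:=\bar y-\psi$, $f:=-\Delta\psi$ and $\bar\lambda:=-\Delta\bar y-\bar u$. That theorem yields quadratic growth if $\max(0,f)\le u_b$, if

$$
-\alpha\bar u+\beta\bar w\ge0\ \text{ a.e. in }\{0<\bar w<\varepsilon,\ f>0,\ 0<\bar u<(2+\theta)f\},\qquad\bar\eta+\beta\bar\lambda\ge0\tag{1.1}
$$

holds for some $\beta\ge0$ and $\varepsilon,\theta>0$, and if $H(h)>0$ for all tangent directions $h\neq0$ with $\langle\bar\eta,S'(\bar u;h)\rangle=0$. Three counterexamples in [CW, Section 7] show that (1.1) cannot simply be omitted. The curvature effects behind them are left open there.

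We quantify these effects without assumptions on the contact set. Given a measure $m\ge0$ that compensates for the failure of (1.1), we solve $-\Delta\xi_E=m$ outside perturbed contact sets $E$. After normalization, the variations of $\xi_E$ have weak limits $e$ and lose an amount $\sigma\ge0$ of squared $L^2$-norm in the limit. In their simplest form, our conditions require that the normalized variations be bounded and that

$$
\sigma<\alpha,\qquad H(h)-\frac{\alpha}{\alpha-\sigma}\max\big(0,(e,h)_{L^2}\big)^2>0\tag{1.2}
$$

hold for all limit pairs $(e,\sigma)$ and all critical $h\ne0$. The main results are the following.

- The conditions are sufficient for quadratic growth (Theorem 4.1). A compensating measure exists, for instance, whenever $j'(\bar y)\in L^2(\Omega)$. The case $m=0$ of the theorem contains [CW, Theorems 3.3(i) and 6.1(i)].
- If $U_{ad}=L^2(\Omega)$ and $j'(\bar y)\le0$, then the conditions with $m=-j'(\bar y)$ are *equivalent* to quadratic growth (Corollary 5.2). This covers tracking functionals whose desired state lies above $\bar y$, and all three counterexamples of [CW].
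- If $-m\le j'(\bar y)\le m$ and the normalized variations are precompact, then no-gap conditions hold also with control constraints (Theorem 5.3).

We do not close the gap at every stationary point, and we do not address global optimality.

Abstract no-gap conditions, based on a curvature functional and a non-degeneracy assumption, were developed in [Christof and Wachsmuth 2018]. For a non-smooth quasilinear equation, see [Clason et al. 2021]. Our starting point is the classical fact that the solution of the obstacle problem is a maximum of solutions of Dirichlet problems, familiar from optimal stopping [Bensoussan and Lions 1982]. We use it in the manner of the duality for differences of convex functions [Toland 1979]. The test over sets resembles the isocapacitary criteria in [Maz'ya 2011], and recording the defect $\sigma$ follows the idea of concentration-compactness [Lions 1985].

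The paper is organized as follows.

Section 2 fixes the setting and recalls the results that we take from the literature. Section 3 introduces the Dirichlet problems and the pairs $(e,\sigma)$.

Sections 4 and 5 contain the sufficient and the necessary conditions, respectively.

Section 6 estimates $(e,\sigma)$ under explicit assumptions, in which the square roots of $\bar w$ and $\bar\lambda$ take over the role that $\bar w$ and $\bar\lambda$ play in (1.1).

Section 7 computes exact thresholds in four examples. The last one shows that $\sigma<\alpha$ can be the decisive condition even for a tracking problem with polynomial data.

## 2 Notation, Problem Setting and Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ and $H_0^1(\Omega)$. We set $v_\pm:=\max(0,\pm v)$. Inequalities in $H^{-1}(\Omega)$ refer to non-negative test functions. The letter $C$ denotes a generic constant.

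**Assumption 2.1 (Standing Assumptions).**

- $d\in\{1,2,3\}$, and $\Omega\subset\mathbb R^d$ is a bounded domain, either convex or of class $C^{1,1}$.
- $j:H_0^1(\Omega)\to\mathbb R$ is of class $C^2$, and $\alpha>0$.
- $\psi\in H^2(\Omega)$ and $K\ne\emptyset$.
- $u_a,u_b:\Omega\to[-\infty,\infty]$ are measurable with $u_a\le0\le u_b$ a.e.

These are the assumptions of [CW], except that $j$ need not be bounded below. This makes no difference for local statements, since $j$ can be modified away from $\bar y$.

We use standard facts on capacities [Bonnans and Shapiro 2000, Section 6.4]. Sobolev functions are identified with their quasi-continuous representatives. An inequality between them that holds a.e. in an open set holds there quasi-everywhere (q.e.). A non-negative $\mu\in H^{-1}(\Omega)$ is a Radon measure that vanishes on sets of capacity zero, and each $v\in H_0^1(\Omega)$ is $\mu$-integrable with $\langle\mu,v\rangle=\int v\,d\mu$. For a relatively closed set $E\subset\Omega$, we put

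$$V_E:=\{v\in H_0^1(\Omega)\mid v=0\text{ q.e. on }E\}=H_0^1(\Omega\setminus E),$$

see [Adams and Hedberg 1996, Theorem 9.1.3].

**Theorem 2.2 (Control-to-State Map, [CW, Theorem 2.2]).** *For $u\in L^2(\Omega)$, the state $y=S(u)$ lies in $H^2(\Omega)\subset C(\overline\Omega)$. The multiplier $\lambda:=-\Delta y-u$ is non-negative and vanishes a.e. in $\{y>\psi\}$. The map $S$ is Lipschitz from $L^2(\Omega)$ to $L^\infty(\Omega)$. From $H^{-1}(\Omega)$ to $H_0^1(\Omega)$, it is Lipschitz and directionally differentiable, with $\|\nabla S'(u;h)\|^2=(h,S'(u;h))$ for $h\in L^2(\Omega)$.*

For $\bar u\in U_{ad}$ with state $\bar y$ and multiplier $\bar\lambda$, we set

$$\bar w:=\bar y-\psi,\quad f:=-\Delta\psi,\quad A:=\{x\in\Omega\mid\bar w(x)=0\},\quad D:=\Omega\setminus A,\quad\delta_h:=S'(\bar u;h).$$

Let $\mathcal T$ be the tangent cone to $U_{ad}$ at $\bar u$, and let

$$\mathcal K:=\{v\in H_0^1(\Omega)\mid v\ge0\text{ q.e. on }A,\ (\bar\lambda,v)=0\}.$$

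This is the intersection of $\bar\lambda^\perp$ with the tangent cone to $K$ at $\bar y$ [Mignot 1976].

**Definition 2.3 (Strong Stationarity).** The control $\bar u$ is *strongly stationary* if there are $\bar p\in\mathcal K$, $\bar\nu\in L^2(\Omega)$ and $\bar\eta\in H^{-1}(\Omega)$ with

$$-\Delta\bar p+\bar\eta=j'(\bar y),\quad\alpha\bar u+\bar p=\bar\nu,\quad\langle\bar\eta,v\rangle\ge0\ \ \forall v\in\mathcal K,\quad(\bar\nu,h)\ge0\ \ \forall h\in\mathcal T.$$

If $U_{ad}=L^2(\Omega)$, every local minimizer is strongly stationary [Mignot 1976]. **Throughout, $\bar u$ is a strongly stationary point with multipliers $(\bar p,\bar\nu,\bar\eta)$.**

The definition gives $\bar p\bar\lambda=0$ a.e., and $\bar\nu(u-\bar u)\ge0$ a.e. for all $u\in U_{ad}$. Since $V_A$ is a subspace contained in $\mathcal K$, both $\bar\eta$ and $\bar\lambda$ vanish on $V_A$. Further, $\langle j'(\bar y),\delta_h\rangle+\alpha(\bar u,h)\ge0$ for all $h\in\mathcal T$, see [CW, Section 2]. The *critical cone* is

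$$\mathcal C:=\{h\in\mathcal T\mid\langle j'(\bar y),\delta_h\rangle+\alpha(\bar u,h)=0\}.$$

Let $F(u):=j(S(u))+\frac\alpha2\|u\|^2$. *Quadratic growth* means that, for some $c>0$,

$$F(u)\ge F(\bar u)+\frac c2\|u-\bar u\|^2\quad\text{for all }u\in U_{ad}\text{ in an }L^2\text{-neighborhood of }\bar u.\tag{2.1}$$

**Theorem 2.4 (Reduction to Partially Optimal Controls, [CW, Theorem 4.3, Corollary 4.4]).** *It holds $\bar\lambda=f_+\mathbf 1_A$. If quadratic growth fails, then there are $u_n\in U_{ad}$ with $u_n\to\bar u$ and $F(u_n)-F(\bar u)<\frac1n\|u_n-\bar u\|^2$, whose states and multipliers satisfy*

$$\lambda_n=f_+\mathbf 1_{\{y_n=\psi\}},\qquad u_n=0\ \text{ a.e. in }\{y_n=\psi,\ f>0\}.$$

For a control $u$ with state $y$ and multiplier $\lambda$, we write $z:=y-\bar y$ and

$$R(u):=(\bar p,\lambda)+\langle\bar\eta,z\rangle,\qquad B(u):=(\bar w,\lambda)+(\bar\lambda,z).$$

Note that $z\ge0$ on $A$, so that $z_-\in V_A$. The next lemma collects computations from [CW, Section 3].

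**Lemma 2.5 (Expansion).** *For all $u\in L^2(\Omega)$, we have $B(u)=(u-\bar u,z)-\|\nabla z\|^2$ and*

$$F(u)-F(\bar u)=R(u)+(\bar\nu,u-\bar u)+\int_0^1(1-s)j''(\bar y+sz)z^2\,ds+\frac\alpha2\|u-\bar u\|^2.\tag{2.2}$$

*If $u_n=\bar u+t_nh_n$ with $0<t_n\to0$ and $h_n\rightharpoonup h$ in $L^2(\Omega)$, then $z_n/t_n\to\delta_h$ in $H_0^1(\Omega)$, $B(u_n)=o(t_n^2)$, and*

$$\frac{F(u_n)-F(\bar u)}{t_n^2/2}=\frac{R(u_n)+t_n(\bar\nu,h_n)}{t_n^2/2}+j''(\bar y)\delta_h^2+\alpha\|h_n\|^2+o(1).\tag{2.3}$$

*Proof.* We have $-\Delta z=u-\bar u+\lambda-\bar\lambda$ and $z\lambda=-\bar w\lambda$. Testing the equation with $z$ gives the formula for $B$. Testing it with $\bar p$ and using Taylor's formula gives (2.2). The embedding $L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$ is compact, so the other claims follow from Theorem 2.2. ∎

## 3 Dirichlet Problems for Perturbed Contact Sets

We need a version of Kato's inequality.

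**Lemma 3.1.** *Let $0\le P\in H_0^1(\Omega)$, $0\le g\in H^{-1}(\Omega)$ and $N:=g+\Delta P$. If $\langle N,v\rangle\ge0$ for all $v\in H_0^1(\Omega)$ with $0\le v\le P$, then $N\ge0$.*

*Proof.* Let $0\le\varphi\in C_c^\infty(\Omega)$ and $s>0$. The function $\varphi\min(1,P/s)$ lies between $0$ and a multiple of $P$. Hence

$$\langle N,\varphi\rangle\ge\langle N,\varphi(1-P/s)_+\rangle\ge-\int_\Omega(1-P/s)_+\nabla P\cdot\nabla\varphi\,dx.$$

The right-hand side tends to zero as $s\to0$, since $\nabla P=0$ a.e. in $\{P=0\}$. ∎

Fix $0\le m\in H^{-1}(\Omega)$. All objects in the rest of this section depend on $m$. For relatively closed $E\subset\Omega$, define $\xi_E\in V_E$ and $\mu_E\in H^{-1}(\Omega)$ by

$$(\nabla\xi_E,\nabla v)=\langle m,v\rangle\quad\forall v\in V_E,\qquad\mu_E:=m+\Delta\xi_E.$$

The functions $\xi_E$ are non-negative and bounded in $H_0^1(\Omega)$ uniformly in $E$. The functional $\mu_E$ vanishes on $V_E$. By Lemma 3.1, it is therefore a non-negative measure carried by $E$. We set $\xi:=\xi_A$, $\mu:=\mu_A$, and

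$$q_E:=\xi_E-\xi,\qquad\gamma(E):=(\xi_E,\bar\lambda)+\int\bar w\,d\mu_E\in[0,\infty].\tag{3.1}$$

The first term of $\gamma(E)$ is the price of releasing parts of $A$, and the second is the price of creating new contact. In particular, $\gamma(A)=0$. These quantities describe the remainder

$$\Psi(u):=\langle m,S(u)-\bar y\rangle-(\xi,u-\bar u).$$

**Proposition 3.2 (Representation of the Remainder).** *For all $u\in L^2(\Omega)$,*

$$\Psi(u)=(\xi,\lambda)+\langle\mu,z\rangle=\max_E\big[(q_E,u-\bar u)-\gamma(E)\big].\tag{3.2}$$

*The maximum is attained at $E=\{y=\psi\}$. In particular, $\Psi$ is convex and non-negative.*

*Proof.* For every $E$,

$$\langle m,z\rangle=\int z\,d\mu_E+(\xi_E,u-\bar u+\lambda-\bar\lambda).$$

The choice $E=A$ gives the first identity. If $\gamma(E)<\infty$, we may insert $z=(y-\psi)-\bar w$ and split the integral to obtain

$$\Psi(u)=(q_E,u-\bar u)-\gamma(E)+(\xi_E,\lambda)+\int(y-\psi)\,d\mu_E.$$

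The last two terms are non-negative. For $E=\{y=\psi\}$, we have $\bar w=-z$ on $E$, so $\gamma(E)<\infty$, and both terms vanish. ∎

**Definition 3.3 (Limit Pairs).** With the conventions $0/0:=0$ and $c/0:=\infty$ for $c>0$, let

$$\kappa:=\lim_{\varepsilon\searrow0}\ \sup\left\{\frac{\|q_E\|^2}{2\gamma(E)}\ \middle|\ \gamma(E)\le\varepsilon,\ E\subset\{\bar w\le\varepsilon\}\right\}\in[0,\infty].$$

A sequence of relatively closed sets $E_n$ is *admissible* if $\gamma(E_n)\to0$ and $E_n\subset\{\bar w\le\varepsilon_n\}$ with $\varepsilon_n\to0$. If $\kappa<\infty$, we denote by $\mathcal E$ the set of all $(e,\sigma)\in L^2(\Omega)\times[0,\infty)$ such that, for some admissible sequence,

$$e_n:=\frac{q_{E_n}}{\sqrt{2\gamma(E_n)}}\rightharpoonup e\ \text{ in }L^2(\Omega),\qquad\|e_n-e\|^2\to\sigma.$$

If $\kappa<\infty$, every admissible sequence has a subsequence that generates a pair in $\mathcal E$. Consequently,

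$$\kappa=\max\{\|e\|^2+\sigma\mid(e,\sigma)\in\mathcal E\}.\tag{3.3}$$

**Proposition 3.4 (Second-Order Behavior of $\Psi$).**

*(i) Let $\kappa<\infty$, $0<t_n\to0$, $h_n\rightharpoonup h$ and $\rho:=\limsup\|h_n-h\|$. Then there is $(e,\sigma)\in\mathcal E$ with*

$$\limsup_{n\to\infty}\frac{\Psi(\bar u+t_nh_n)}{t_n^2/2}\le\big((e,h)_++\sqrt\sigma\rho\big)^2.$$

*(ii) Let $\kappa<\infty$, $(e,\sigma)\in\mathcal E$, $h\in L^2(\Omega)$ and $s\ge0$. Then there are $0<t_n\to0$ and $h_n\rightharpoonup h$ with $\|h_n\|^2\to\|h\|^2+s^2\sigma$ and*

$$\liminf_{n\to\infty}\frac{\Psi(\bar u+t_nh_n)}{t_n^2/2}\ge\big((e,h)+s\sigma\big)_+^2.$$

*(iii) If $\Psi(u)\le C\|u-\bar u\|^2$ for all $u\in L^2(\Omega)$ near $\bar u$, then $\kappa<\infty$.*

*Proof.* Ad (i): Pass to a subsequence that realizes the upper limit. Let $E_n$ be the contact set of $u_n:=\bar u+t_nh_n$, and let $\gamma_n:=\gamma(E_n)$. The $L^\infty$-estimate in Theorem 2.2 gives $E_n\subset\{\bar w\le Ct_n\}$. From

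$$0\le\Psi(u_n)=t_n(q_{E_n},h_n)-\gamma_n,$$

we get $\gamma_n\to0$. Thus $(E_n)$ is admissible, and we may assume that it generates a pair $(e,\sigma)$. Since $\kappa<\infty$, we have $q_{E_n}=\sqrt{2\gamma_n}\,e_n$ for large $n$, also when $\gamma_n=0$. Therefore

$$2\Psi(u_n)=2t_n\sqrt{2\gamma_n}\,(e_n,h_n)-2\gamma_n\le t_n^2(e_n,h_n)_+^2.$$

The claim follows from $(e_n,h_n)=(e,h)+(e_n-e,h_n-h)+o(1)$.

Ad (ii): Let $(E_n)$ generate $(e,\sigma)$ and put $h_n:=h+s(e_n-e)$. Then $h_n$ has the stated limits, and $(e_n,h_n)\to a:=(e,h)+s\sigma$. If $a\le0$, any null sequence $t_n>0$ works, since $\Psi\ge0$. If $a>0$, then $\gamma(E_n)>0$ for large $n$. With $t_n:=\sqrt{2\gamma(E_n)}/a$, formula (3.2) yields

$$2t_n^{-2}\Psi(\bar u+t_nh_n)\ge2a(e_n,h_n)-a^2\to a^2.$$

Ad (iii): Let $q_E\ne0$. Choosing $u=\bar u+sq_E/\|q_E\|$ in (3.2) gives $s\|q_E\|\le\gamma(E)+Cs^2$ for $0<s\le s_0$, where $s_0$ does not depend on $E$. This forces $\gamma(E)>0$. If $\gamma(E)\le s_0^2$, the choice $s=\sqrt{\gamma(E)}$ gives $\|q_E\|^2\le(1+C)^2\gamma(E)$. ∎

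## 4 Sufficient Conditions Involving a Curvature Term

We can now state the main sufficient condition.

**Theorem 4.1 (SSC with Curvature Term).** *Suppose that there are $0\le m\in H^{-1}(\Omega)$, $\beta\ge0$, $\varepsilon>0$ and $\alpha_0\in(0,\alpha]$ with*

$$(\bar p+\xi+\beta\bar w)f-\bar\nu\bar u+\frac{\alpha-\alpha_0}2\bar u^2\ge0\quad\text{a.e. in }\{0<\bar w<\varepsilon,\ f>0\},\tag{4.1}$$

$$\bar\eta+\mu+\beta\bar\lambda\ge0\quad\text{in }H^{-1}(\Omega).\tag{4.2}$$

*Assume that $\kappa<\infty$ and that every $(e,\sigma)\in\mathcal E$ satisfies*

$$\sigma<\alpha_0\qquad\text{and}\qquad H(h)-\frac{\alpha_0}{\alpha_0-\sigma}(e,h)_+^2>0\quad\forall h\in\mathcal C\setminus\{0\}.\tag{4.3}$$

*Then quadratic growth holds at $\bar u$.*

*Proof.* As in [Kunisch and Wachsmuth 2012] and [CW], we argue by contradiction. Take $u_n$ from Theorem 2.4 and write $u_n=\bar u+t_nh_n$ with $t_n>0$ and $\|h_n\|=1$. We may assume that $h_n\rightharpoonup h\in\mathcal T$. Then $\|h_n-h\|^2\to\rho^2:=1-\|h\|^2$. Since

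$$\langle j'(\bar y),\delta_h\rangle+\alpha(\bar u,h)=\lim_{n\to\infty}\frac{F(u_n)-F(\bar u)}{t_n}\le0,$$

we have $h\in\mathcal C$.

Let $N_n:=\{y_n=\psi,\ \bar w>0,\ f>0\}\subset\{0<\bar w\le Ct_n\}$. On $N_n$, we have $\lambda_n=f$ and $t_nh_n=-\bar u$. Outside $N_n$, the function $\lambda_n$ can be non-zero only on $A\cap\{f>0\}$. There $\bar\lambda>0$, and thus $\bar p=\xi=\bar w=0$ a.e. Using $\bar\nu h_n\ge0$ and (4.1), we find for large $n$ that

$$(\bar p,\lambda_n)+t_n(\bar\nu,h_n)\ge\int_{N_n}(\bar pf-\bar\nu\bar u)\,dx\ge-(\xi+\beta\bar w,\lambda_n)-\frac{\alpha-\alpha_0}2t_n^2\|h_n\|_{L^2(N_n)}^2.$$

The functionals $\bar\eta$, $\mu$ and $\bar\lambda$ vanish on $(z_n)_-\in V_A$. Hence (4.2) gives $\langle\bar\eta,z_n\rangle\ge-\langle\mu+\beta\bar\lambda,z_n\rangle$. Adding the two estimates and using (3.2), we obtain

$$R(u_n)+t_n(\bar\nu,h_n)\ge-\Psi(u_n)-\beta B(u_n)-\frac{\alpha-\alpha_0}2t_n^2\|h_n\|_{L^2(N_n)}^2.$$

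Since $\mathbf 1_{N_n}\to0$ a.e., we have $\limsup\|h_n\|_{L^2(N_n)}\le\rho$. Lemma 2.5 and Proposition 3.4(i) now provide $(e,\sigma)\in\mathcal E$ with

$$0\ge H(h)+\alpha_0\rho^2-\big((e,h)_++\sqrt\sigma\rho\big)^2.\tag{4.4}$$

If $h=0$, then $\rho=1$, and (4.4) contradicts $\sigma<\alpha_0$. If $h\ne0$, we use the Cauchy–Schwarz inequality in the form

$$(a+\sqrt\sigma\rho)^2\le\Big(\frac{\alpha_0-\sigma}{\alpha_0}+\frac\sigma{\alpha_0}\Big)\Big(\frac{\alpha_0a^2}{\alpha_0-\sigma}+\alpha_0\rho^2\Big)=\frac{\alpha_0a^2}{\alpha_0-\sigma}+\alpha_0\rho^2$$

with $a=(e,h)_+$. Then (4.4) contradicts the second part of (4.3). ∎

In contrast to (1.1), the conditions (4.1) and (4.2) can be met at every strongly stationary point with $j'(\bar y)\in L^2(\Omega)$, by taking $m=j'(\bar y)_-$. More generally:

**Proposition 4.2 (Choice of $m$).** *If $0\le m\in H^{-1}(\Omega)$ and $j'(\bar y)+m\ge0$, then (4.1) and (4.2) hold with $\beta=0$ and $\alpha_0=\alpha$.*

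*Proof.* Put $P:=\bar p+\xi\in\mathcal K$, $N:=\bar\eta+\mu$ and $g:=j'(\bar y)+m$, so that $N=g+\Delta P$. Testing with $P_-\in V_A$ gives $-\|\nabla P_-\|^2=\langle g,P_-\rangle\ge0$. Thus $P\ge0$. Since $0\in U_{ad}$ implies $\bar\nu\bar u\le0$, this proves (4.1).

Every $v\in H_0^1(\Omega)$ with $0\le v\le P$ belongs to $\mathcal K$ and so satisfies $\langle N,v\rangle\ge0$. Lemma 3.1 yields (4.2). ∎

**Remark 4.3 (Comparison with [CW]).** For $m=0$, we have $\xi=0$, $\mu=0$, $\kappa=0$ and $\mathcal E=\{(0,0)\}$. Then (4.3) just says that $H>0$ on $\mathcal C\setminus\{0\}$.

- The assumption $\bar p+\beta\bar w\ge0$ on $\{0<\bar w<\varepsilon\}$ of [CW, Theorem 3.3(i)] implies (4.1) with $\alpha_0=\alpha$.
- Assume (1.1) and $f_+\le u_b$, and let $\alpha_0:=\alpha\theta/(2+\theta)$. The left-hand side of (4.1) equals
$$\bar\nu(f-\bar u)+(\beta\bar w-\alpha\bar u)f+\frac\alpha{2+\theta}\bar u^2.$$
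The first term is non-negative because $0<f\le u_b$ on the set in question. The sum of the other two is non-negative by (1.1) if $0<\bar u<(2+\theta)f$, and because $\bar u(\bar u-(2+\theta)f)\ge0$ otherwise. Moreover, $\langle\bar\eta,\delta_h\rangle=0$ on $\mathcal C$ by [CW, Remark 3.4]. So Theorem 4.1 contains [CW, Theorem 6.1(i)], and it needs positivity only on the critical cone.

The use of the Tikhonov term on $N_n$, expressed here by $\alpha_0$, is the idea of [CW, Section 6].

## 5 Necessary Conditions and No-Gap Results

Necessary conditions follow when the multipliers satisfy the opposite inequalities.

**Theorem 5.1 (Necessary Conditions).** *Let $U_{ad}=L^2(\Omega)$. Suppose that $0\le m\in H^{-1}(\Omega)$, $\beta\ge0$ and $\varepsilon>0$ satisfy*

$$\bar p+\xi\le\beta\bar w\ \text{ a.e. in }\{\bar w<\varepsilon\},\qquad\bar\eta+\mu\le\beta\bar\lambda.\tag{5.1}$$

*(i) If $\bar u$ is locally optimal, then $\kappa<\infty$, and every $(e,\sigma)\in\mathcal E$ satisfies*

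$$\sigma\le\alpha\qquad\text{and}\qquad(\alpha-\sigma)H(h)\ge\alpha(e,h)_+^2\quad\forall h\in L^2(\Omega).\tag{5.2}$$

*(ii) If quadratic growth holds, then both inequalities in (5.2) are strict, the second one for all $h\ne0$.*

*Proof.* Let (2.1) hold with some $c\in[0,\alpha)$, where $c>0$ in case (ii). For $u$ near $\bar u$, the multiplier $\lambda$ vanishes outside $\{\bar w<\varepsilon\}$. Since $z_-\in V_A$, it follows from (5.1) and (3.2) that

$$R(u)\le-\Psi(u)+\beta B(u).$$

As $\bar\nu=0$, Lemma 2.5 and local optimality give $\Psi(u)\le C\|u-\bar u\|^2$ near $\bar u$. Thus $\kappa<\infty$ by Proposition 3.4(iii).

Inserting the sequences of Proposition 3.4(ii) into (2.3), we obtain

$$H(h)+\alpha s^2\sigma-\big((e,h)+s\sigma\big)_+^2\ge c\big(\|h\|^2+s^2\sigma\big)\tag{5.3}$$

for all $(e,\sigma)\in\mathcal E$, $h\in L^2(\Omega)$ and $s\ge0$. The choice $h=0$, $s=1$ gives $\sigma\le\alpha-c$. The choice $s=0$ gives $H(h)\ge c\|h\|^2$, which settles the case $(e,h)\le0$.

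Let $(e,h)>0$. Then $\sigma<\alpha$, because for $\sigma=\alpha$ the left-hand side of (5.3) tends to $-\infty$ as $s\to\infty$. With $s=(e,h)/(\alpha-\sigma)$, we get

$$H(h)-\frac\alpha{\alpha-\sigma}(e,h)^2\ge c\|h\|^2.$$

This proves both assertions. ∎

**Corollary 5.2 (No-Gap Conditions for Arbitrary Contact Sets).** *Let $U_{ad}=L^2(\Omega)$. Suppose that $j'(\bar y)\le\beta\bar\lambda$ for some $\beta\ge0$, for instance $j'(\bar y)\le0$, and set $m:=\beta\bar\lambda-j'(\bar y)$.*

*(i) Local optimality of $\bar u$ implies $\kappa<\infty$ and (5.2).*

*(ii) Quadratic growth holds if and only if $\kappa<\infty$ and (1.2) holds for all $(e,\sigma)\in\mathcal E$ and all $h\in L^2(\Omega)\setminus\{0\}$.*

*(iii) If $j''(\bar y)=0$, then quadratic growth is equivalent to $\kappa<\alpha$, and $\bar u$ is not locally optimal when $\kappa>\alpha$.*

*Proof.* Put $P:=\bar p+\xi\in\mathcal K$ and $N:=\bar\eta+\mu-\beta\bar\lambda$. Then $N=\Delta P$. Since $\mu$ is carried by $A$, the functional $N$ is non-negative on $\mathcal K$. Hence $\|\nabla P\|^2=-\langle N,P\rangle\le0$, so $P=0$ and $N=0$. Therefore (4.1) with $\alpha_0=\alpha$, (4.2) and (5.1) all hold. Theorems 4.1 and 5.1 give (i) and (ii).

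If $j''(\bar y)=0$, then (1.2) and (5.2) reduce to $\|e\|^2+\sigma<\alpha$ and $\|e\|^2+\sigma\le\alpha$, respectively. Now (iii) follows from (3.3). ∎

If $j'(\bar y)$ changes sign, the contact set can also produce positive curvature, which (4.3) ignores. In the absence of concentration, both contributions can be computed along straight lines.

**Theorem 5.3 (No-Gap Conditions without Concentration).** *Allow control constraints. Suppose that $-m\le j'(\bar y)\le m$ for some $0\le m\in H^{-1}(\Omega)$ with $\kappa<\infty$ and $\sigma=0$ for all $(e,\sigma)\in\mathcal E$. Then*

$$Q(h):=\liminf_{t\searrow0}Q_t(h),\qquad Q_t(h):=\frac2{t^2}\big\langle j'(\bar y),S(\bar u+th)-\bar y-t\delta_h\big\rangle,$$

*is finite for all $h\in L^2(\Omega)$. Local optimality implies $H+Q\ge0$ on $\mathcal C$. Quadratic growth holds if and only if $H+Q>0$ on $\mathcal C\setminus\{0\}$.*

*Proof.* Let $\xi^\pm$ and $\Psi^\pm$ be the objects of Section 3 for the non-negative functionals $\frac12(m\pm j'(\bar y))$. The maps $\Psi^\pm$ are convex and non-negative, and $\Psi^++\Psi^-=\Psi$. With $p_0:=\xi^+-\xi^-$, we have

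$$\langle j'(\bar y),S(u)-\bar y\rangle=(p_0,u-\bar u)+\Psi^+(u)-\Psi^-(u).\tag{5.4}$$

Fix $0<t_n\to0$ and put $G_n^\pm(k):=2t_n^{-2}\Psi^\pm(\bar u+t_nk)$. By Proposition 3.4(i) and (3.3),

$$\limsup_{n\to\infty}G_n^\pm(k_n)\le\kappa\|k\|^2\quad\text{whenever }k_n\rightharpoonup k.$$

In particular, $\langle j'(\bar y),\delta_h\rangle=(p_0,h)$, $Q_{t_n}=G_n^+-G_n^-$, and $Q$ is finite.

Let $h_n$ and $h_n'$ both converge weakly to $h$, and let $\tau\in(0,1)$. By convexity and non-negativity,

$$G_n^\pm(h_n)-G_n^\pm(h_n')\le\tau G_n^\pm\big(h_n'+(h_n-h_n')/\tau\big)\le\tau\kappa\|h\|^2+o(1).$$

Letting $\tau\to0$ and exchanging the two sequences shows that $G_n^\pm(h_n)-G_n^\pm(h)\to0$. With $\nu_0:=\alpha\bar u+p_0$, Taylor's formula and (5.4) thus give

$$\frac{F(\bar u+t_nh_n)-F(\bar u)}{t_n^2/2}=\frac2{t_n}(\nu_0,h_n)+j''(\bar y)\delta_h^2+\alpha\|h_n\|^2+Q_{t_n}(h)+o(1).\tag{5.5}$$

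By stationarity, $(\nu_0,\cdot)\ge0$ on $\mathcal T$, and $\mathcal C=\mathcal T\cap\nu_0^\perp$.

Suppose that quadratic growth fails. As in the proof of Theorem 4.1, we obtain $t_n$ and unit vectors $h_n\in\mathcal T$ with $h_n\rightharpoonup h\in\mathcal C$. Then (5.5) gives $j''(\bar y)\delta_h^2+\alpha+Q(h)\le0$. Hence $h\ne0$ and $H(h)+Q(h)\le0$.

Conversely, let (2.1) hold with $c\ge0$, and let $h\in\mathcal C$. Choose $t_n$ with $Q_{t_n}(h)\to Q(h)$, and let $\bar u+t_nh_n$ be the projection of $\bar u+t_nh$ onto $U_{ad}$. Then $|h_n|\le|h|$ and $h_n\to h$ a.e., hence in $L^2(\Omega)$. The cone $\mathcal T$ is described by pointwise sign conditions, so $\nu_0h=0$ a.e., and therefore $\nu_0h_n=0$ a.e. Now (5.5) gives $H(h)+Q(h)\ge c\|h\|^2$. ∎

## 6 Square-Root Compatibility Conditions

We next bound $\mathcal E$ using only the solution $\xi$ of a single Dirichlet problem. The key identity (6.4) is of the same kind as the Hardy–Stein identity for harmonic functions.

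**Theorem 6.1 (Explicit Bound for the Limit Pairs).** *Let $m\in L^2(\Omega)$ with $\operatorname{ess\,inf}m>0$. Suppose that there are $b,\varepsilon>0$ and $\beta\ge0$ with*

$$\xi\le\sqrt{2b\bar w}\quad\text{a.e. in }\{\bar w<\varepsilon\},\tag{6.1}$$

$$\langle\mu,v\rangle\le\int_\Omega\Big(\sqrt{b\bar\lambda}\,|\nabla v|+\beta\bar\lambda v\Big)dx\quad\text{for all }0\le v\in H_0^1(\Omega).\tag{6.2}$$

*Let $m_1>0$ be any number such that $m+k\bar\lambda\ge m_1$ a.e. in $\{\bar w<1/k\}$ for some $k>0$. Then $\kappa<\infty$. For every $(e,\sigma)\in\mathcal E$, the function $e$ is harmonic in $D$, and*

$$\int_\Omega me^2\,dx+2\int_D\xi|\nabla e|^2\,dx+m_1\sigma\le b.\tag{6.3}$$

*Proof.* *Step 1: An identity.* Let $E\subset\{\bar w<\varepsilon\}$ be relatively closed and $q:=q_E$, so that $-\Delta q=\mu-\mu_E$. Since $\mu,\mu_E\ge0$, both $\xi$ and $\xi_E$ lie between $0$ and $\xi_\emptyset\in L^\infty(\Omega)$. Thus $q_\pm^2$ and $q\xi$ belong to $H_0^1(\Omega)$. Note that $q=\xi_E\ge0$ q.e. on $A$ and $q=-\xi\le0$ q.e. on $E$. Testing the equation for $q$ with $q_+^2$, $q_-^2$ and $q\xi$ gives

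$$I_+:=\langle\mu,q^2\rangle=2\int q_+|\nabla q|^2\,dx,\qquad I_-:=\langle\mu_E,\xi^2\rangle=2\int q_-|\nabla q|^2\,dx,$$

$$I_-=\int\big(\xi|\nabla q|^2+q\nabla q\cdot\nabla\xi\big)dx.$$

Testing $m=\mu-\Delta\xi$ with $q^2$ gives $\int mq^2\,dx=I_++2\int q\nabla q\cdot\nabla\xi\,dx$. Since $\xi-q_-=\min(\xi,\xi_E)$, these identities combine to

$$\int mq^2\,dx+2\int\min(\xi,\xi_E)|\nabla q|^2\,dx=I_++I_-.\tag{6.4}$$

*Step 2: Bounds for $I_\pm$.* By (6.1), $I_-\le2b\int\bar w\,d\mu_E$. Put $\gamma_1:=(\xi_E,\bar\lambda)=(q_+,\bar\lambda)$. The embedding $H_0^1(\Omega)\hookrightarrow L^{16/3}(\Omega)$, applied to $q_+^{3/2}$, gives $\|q_+\|_{L^8}\le CI_+^{1/3}$. Since $\bar\lambda\in L^2(\Omega)$, Hölder's inequality yields

$$\int\bar\lambda q^2\,dx\le\gamma_1^{2/3}\Big(\int\bar\lambda q_+^4\,dx\Big)^{1/3}\le C\gamma_1^{2/3}I_+^{4/9}.\tag{6.5}$$

Using (6.2) with $v=q_+^2$ and the Cauchy–Schwarz inequality, we get

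$$I_+\le\sqrt{2b\gamma_1I_+}+C\gamma_1^{2/3}I_+^{4/9}.$$

If $\gamma_1=0$, then $I_+=0$. Otherwise, $X:=I_+/\gamma_1$ satisfies $X\le\sqrt{2bX}+C\gamma_1^{1/9}X^{4/9}$, so that $X\le2b+o(1)$ as $\gamma_1\to0$. Altogether, as $\gamma(E)\to0$,

$$I_++I_-\le(2b+o(1))\gamma(E),\qquad\int\bar\lambda q^2\,dx\le C\gamma(E)^{10/9}.\tag{6.6}$$

With (6.4), this gives $\kappa\le b/\operatorname{ess\,inf}m$.

*Step 3: Passage to the limit.* Let $(E_n)$ generate $(e,\sigma)$, and put $M:=m+k\bar\lambda$. By (6.4) and (6.6),

$$\int Me_n^2\,dx+2\int\min(\xi,\xi_{E_n})|\nabla e_n|^2\,dx\le b+o(1).\tag{6.7}$$

For each $s>0$, the function $e_n$ is harmonic in $\{\bar w>s\}$ when $n$ is large. Hence $e$ is harmonic in $D$, $e_n\to e$ in $C^1_{loc}(D)$, and $\xi_{E_n}-\xi\to0$ locally uniformly in $D$. By Fatou's lemma, the lower limit of the gradient term in (6.7) is at least $2\int_D\xi|\nabla e|^2\,dx$.

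Let $O:=\{\bar w<1/k\}$. Choose a Lipschitz function $\zeta$ on $\overline\Omega$ that equals $1$ outside $O$ and $0$ on $\{\bar w\le1/(2k)\}$. For large $n$, we have $\zeta^2e_n\in V_A\cap V_{E_n}$. Thus $(\nabla e_n,\nabla(\zeta^2e_n))=0$, that is, $\|\nabla(\zeta e_n)\|=\|e_n\nabla\zeta\|$. By Rellich's theorem, $e_n\to e$ in $L^2(\Omega\setminus O)$, and so

$$\int_Oe_n^2\,dx\to\int_Oe^2\,dx+\sigma.$$

Since $M-m_1\mathbf 1_O\ge0$, weak lower semicontinuity gives $\liminf\int Me_n^2\,dx\ge\int Me^2\,dx+m_1\sigma$. This proves (6.3). ∎

**Corollary 6.2 (SSC with Square-Root Conditions).** *Suppose that $m$ satisfies (4.1), (4.2) and the assumptions of Theorem 6.1, with $b<\alpha_0m_1$. Define*

$$|h|_*^2:=\sup\Big\{(e,h)^2\ \Big|\ e\in L^2(\Omega)\text{ harmonic in }D,\ \int_\Omega me^2dx+2\int_D\xi|\nabla e|^2dx\le1\Big\}\le\int_\Omega\frac{h^2}m\,dx.$$

*If $H(h)>b|h|_*^2$ for all $h\in\mathcal C\setminus\{0\}$, then quadratic growth holds.*

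*Proof.* By (6.3), $\sigma\le b/m_1<\alpha_0$ and $(e,h)^2\le(b-m_1\sigma)|h|_*^2$. Since $\alpha_0(b-m_1\sigma)\le b(\alpha_0-\sigma)$, condition (4.3) follows. ∎

**Remark 6.3.** If $m_1$ can be taken arbitrarily large in Theorem 6.1, then $\sigma=0$ on $\mathcal E$. For example, suppose that $A\subset\Omega$ is the closure of a $C^{1,1}$-domain, and that $\bar\lambda\ge c$ on $A$ and $\bar w\ge c\operatorname{dist}(\cdot,A)^2$ for some $c>0$. Let $m$ be a positive multiple of $1+\mathbf 1_D\operatorname{dist}(\cdot,A)^{-1/4}\in L^{7/2}(\Omega)$.

By elliptic regularity, $\xi|_D$ is $C^1$ up to $\partial A$, which gives (6.1). The measure $\mu$ is the sum of a bounded density on $A$ and a bounded surface density on $\partial A$. So (6.2) follows from the trace theorem in $W^{1,1}$. Every $m_1>0$ is allowed here, and Theorem 5.3 applies whenever $j'(\bar y)\in L^\infty(\Omega)$. No continuity of $\Delta\psi$ is needed.

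## 7 Examples: Exact Thresholds for Quadratic Growth

In this section, $U_{ad}=L^2(\Omega)$. Unless stated otherwise, $m=-j'(\bar y)$. The data of the first three examples are those of [CW, Sections 7.1–7.3]. There $j$ is linear, so Corollary 5.2(iii) applies.

### 7.1 Strict Activity with a Degenerate Multiplier

Let $\Omega=(0,1)$, $r>-1/2$ and $a<1/2$. Let $\psi\in H_0^1(\Omega)$ solve $-\psi''=x^r$, and let $j(y)=-(x^{-a},y)$. Then $\bar u=0$ is strongly stationary, with $A=\Omega$, $\bar\lambda=x^r$, $\bar p=0$ and $\bar\eta=-x^{-a}$. Condition (1.1) holds only for $r+a\le0$, and [CW] proves non-optimality for $r+a>2$.

Let $0\le m\in L^2(\Omega)$ be arbitrary and $M(x):=\int_0^xs\,m(s)\,ds$. On each component of $\Omega\setminus E$, the function $q=q_E\ge0$ satisfies $(xq'-q)'=-xm$, and $xq'-q\ge0$ at the left endpoint. Hence $xq'-q\ge-M$. Multiplying by $q$ and integrating gives

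$$\tfrac32\|q_E\|^2\le(M,q_E),\quad\text{with equality for }E=[t,1).\tag{7.1}$$

Moreover, $\gamma(E)=(x^r,q_E)$.

For $m=x^{-a}$, we have $M=x^{2-a}/(2-a)$. From (7.1) and the sets $E=[t,1)$ with $t\to0$, we find $\kappa=1/(3r)$ if $r+a=2$, and $\kappa=\infty$ if $r+a>2$.

If $r+a<2$, we use $m=x^{-a}\mathbf 1_{(0,\tau)}$ instead. Then (4.1) is void, and (4.2) holds for large $\beta$. Since $M\le\tau^{2-a-r_+}x^r/(2-a)$, we get $\kappa<\alpha$ for small $\tau$. By (3.3), Theorem 4.1 applies with $\alpha_0=\alpha$.

Thus **quadratic growth holds if and only if $r+a<2$, or $r+a=2$ and $\alpha>1/(3r)$.**

### 7.2 Contact at a Boundary Point

Let $\Omega=(0,1)$, $\alpha=1$, $j(y)=-2\int y\,dx$, $\bar u=x(1-x)=-\bar y''$ and $\psi=\bar y-cx^2$ with $c>0$. Then $A=\emptyset$, $\bar\lambda=\bar\eta=0$, $m=2$ and $\xi=-\bar p=x(1-x)$. Non-optimality is shown in [CW] for $c<1/8$.

Let $E\ne\emptyset$ with $t:=\max E$ small. We have $q_E=-t(1-x)$ on $(t,1)$ and $|q_E|\le t$ on $(0,t)$. Thus $\|q_E\|^2=t^2/3+O(t^3)$. The jump of $\xi_E'$ at $t$ is at least $1-t$, so $\gamma(E)\ge ct^2(1-t)$. For $E=\{t\}$, the jump equals $1$ and $\gamma(E)=ct^2$. It follows that $\kappa=1/(6c)$.

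Thus **quadratic growth holds if and only if $c>1/6$**, and $\bar u$ is not locally optimal for $c<1/6$.

### 7.3 A Contact Set of Capacity Zero

Let $\Omega$ be the unit disc in $\mathbb R^2$, $\alpha=1$, $j(y)=-4\int y\,dx$, $\bar u=1-|x|^2=-\Delta\bar y$ and $\psi=\bar y-c|x|^2$ with $c>0$. Then $A=\{0\}$, $\bar\lambda=\bar\eta=0$ and $\xi=-\bar p=1-|x|^2$. Again, [CW] shows non-optimality for $c<1/8$.

For $E=\{|x|\le t\}$, we have $q_E=-(1-t^2)\log|x|/\log t$ outside $E$, and $\mu_E(E)=2\pi(1-t^2)/|\log t|$. For small $t$, this gives

$$\|q_E\|^2\ge\frac1{C|\log t|^2},\qquad\gamma(E)\le\frac{2\pi ct^2}{|\log t|}.$$

Hence $\kappa=\infty$, and **$\bar u$ fails to be locally optimal for every $c>0$.**

### 7.4 Concentration in a Tracking Problem with Polynomial Data

Let $\Omega$ be the unit ball in $\mathbb R^d$, $d\le3$, and let

$$\psi=\frac{1-|x|^4}{4(d+2)},\qquad j(y)=\frac12\|y-\psi-1\|^2.$$

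Then $\bar u=0$ is strongly stationary, with $A=\Omega$, $\bar\lambda=|x|^2$, $\bar p=0$ and $\bar\eta=-1$. Since $\delta_h\in\mathcal K=\{0\}$ by [CW, Theorem 2.2], the form $H(h)=\alpha\|h\|^2$ is positive for every $\alpha>0$.

Here $m=\mu=1$ and $\xi=0$. The identity $\int v\,dx=-\frac1d\int x\cdot\nabla v\,dx$ shows that Theorem 6.1 applies with $b=1/d^2$ and $m_1=1$. So $\kappa\le1/d^2$. For $E=\{|x|\ge t\}$, we have $q_E=(t^2-|x|^2)_+/(2d)$. With $\omega_d$ the area of the unit sphere,

$$\|q_E\|^2=\frac{2\omega_dt^{d+4}}{d^3(d+2)(d+4)},\qquad\gamma(E)=\frac{\omega_dt^{d+4}}{d(d+2)(d+4)}.$$

Therefore $\kappa=1/d^2$. Along every admissible sequence, $e_n\ge0$ and $(e_n,\bar\lambda)=\sqrt{\gamma(E_n)/2}\to0$. All limit pairs thus have $e=0$, and the largest value of $\sigma$ is $1/d^2$.

By Corollary 5.2, **quadratic growth holds if and only if $\alpha>1/d^2$**, and $\bar u$ is not locally optimal for $\alpha<1/d^2$. In this example the curvature term vanishes, the Legendre-type condition alone decides, and the bound (6.3) is attained.
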